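\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Optimal Number of Failed Evaluations in Derivative-Free Optimization under Hidden Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complexity results for feasible derivative-free methods usually take the feasible set as known: polling sets are computed from constraint normals, and interpolation sets from projections. In simulation-based optimization the constraints are often hidden. The only sign that a point is infeasible is then that its evaluation fails.

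We determine how many failed evaluations are needed to find an $\epsilon$-critical point of a smooth nonconvex function on a hidden convex subset of $\R^n$. For deterministic algorithms with a polynomial budget and polynomially bounded problem data, the answer is $n^3\epsilon^{-1}$ up to logarithmic factors. The main result is the lower bound, which is cubic in the dimension, whereas minimizing a linear function has quadratic cost. It is matched by a method that polls inside the convex hull of known feasible points and uses $\tO(n\epsilon^{-2}+n^3\epsilon^{-1})$ evaluations in total. Randomized algorithms need at least $n^2\epsilon^{-1}$ failures up to logarithmic factors, so the rate in $\epsilon$ is optimal for them as well.
\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) addresses objectives that are computed by a simulation. Direct-search methods explore such an objective by polling finitely many points around the current iterate~\cite{Dzahini}. With random polling directions, they find an $\epsilon$-critical point of an unconstrained smooth problem in $\bigO(n\epsilon^{-2})$ evaluations~\cite{Gratton2015}.

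Under constraints, the polling set has to reflect the shape of the feasible region. For linear constraints this is classically done with tangent cone generators~\cite{Gratton2019,Kolda}. Roberts and Royer~\cite{RR} recently proposed $\Lambda$-positive spanning sets as a quality criterion for any convex region, and constructed such sets for bounds and for independent linear constraints. Their aim was a direct-search theory as general as the model-based theory of~\cite{Hough}. Other approaches to convex regions use projection arcs~\cite{Jia} or an oracle for feasible directions~\cite{Greenstein}. All of these works have free access to the geometry of the region.

That access is lost when the constraints are \emph{hidden}~\cite{LeDigabel}, so that the simulation simply fails outside the feasible set. Mesh adaptive direct search has asymptotic guarantees in this setting~\cite{Audet}. Quantitative results come from the theory of membership oracles. Lee, Sidford and Vempala~\cite{LSV} minimize a convex function over a convex body with $\tO(n^2)$ queries, and Vempala~\cite{Vempala} has proved a nearly quadratic lower bound for linear objectives. Similar lower bounds hold for exact function values~\cite{Kerger,Zhang}. For a nonconvex objective, one can use~\cite{LSV} for each projection in a finite-difference gradient method. This costs $\tO(n^2\epsilon^{-2})$ evaluations, any of which may fail. We know of no better published bound on failures that depends only logarithmically on the conditioning of the set.

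Here we show that the optimal number of failures for deterministic algorithms is $n^3\epsilon^{-1}$, up to logarithmic factors. Failures can therefore be made a vanishing fraction of the usual $\epsilon^{-2}$ budget, but their number is cubic in $n$. The lower bound forces an algorithm to solve about $n/\epsilon$ separate problems, each costing about $n^2$ failures. The difficulty is to fit so many problems into one convex set. We place them along chains of nested, highly degenerate faces, and arrange that the constraints learned on one face are useless on the next. For randomized algorithms we obtain the optimal rate in $\epsilon$, but a factor $n$ remains between our bounds.

Section~\ref{sec:background} fixes the model. Section~\ref{sec:regions} explains how to measure the quality of a region known to be feasible, and Section~\ref{sec:wcc} analyzes a method that polls inside it. Section~\ref{sec:construct} shows how to enlarge the region using evaluations alone, which completes the upper bound. Section~\ref{sec:lower} proves the lower bounds and can be read independently.

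\paragraph{Notation}
The Euclidean norm is $\|\cdot\|$, and $B(x,\alpha)$ is a closed Euclidean ball. For $M\succ0$ we set $\|v\|_M=(v^TMv)^{1/2}$. The polar of $K$ is $K^\circ=\{u: u^Tv\le1\ \forall v\in K\}$. Logarithms are natural, and $\tO$ hides logarithmic factors.

\section{Hidden convex constraints and failed evaluations}\label{sec:background}

We consider the problem $\min_{x\in\Omega}f(x)$ with $\Omega\subseteq\R^n$, under the following assumptions.

\begin{assumption}\label{ass:omega}
The set $\Omega$ is closed and convex, and contains $B(x_0,r)$ for some $r\in(0,1]$.
\end{assumption}

\begin{assumption}\label{ass:f}
The function $f$ is $C^1$ near $\Omega$, its gradient is $L$-Lipschitz on $\Omega$ with $L>0$, and $f(x_0)-\inf_\Omega f\le\Delta$.
\end{assumption}

We use the criticality measure of~\cite{Hough,RR},
\[
\pi(x):=\max\{-\nabla f(x)^Tv:\ x+v\in\Omega,\ \|v\|\le1\},
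\]
and call $x\in\Omega$ \emph{$\epsilon$-critical} if $\pi(x)\le\epsilon$.

An algorithm is given $x_0,r,L,\Delta$ and $\epsilon$. It learns about $f$ and $\Omega$ only through evaluations. An evaluation at $x$ returns $f(x)$ if $x\in\Omega$. Otherwise it \emph{fails} and returns nothing else. The algorithm \emph{solves} an instance once it has evaluated an $\epsilon$-critical point. We count evaluations and failures up to that moment. Arithmetic is exact and is not counted.

\section{Regions of known feasibility}\label{sec:regions}

\subsection{Motivation: $\Lambda$-positive spanning sets}

A finite set $\mathcal D\subset\Omega-x$ is a $\Lambda$-positive spanning set in the sense of~\cite{RR} exactly when
\[
(\Omega-x)\cap B(0,\alpha)\subseteq\Lambda\,\conv(\mathcal D\cup\{0\}).
\]
Because the coefficients are nonnegative, this is a statement about a convex hull of feasible points. That feature is useful under hidden constraints, since no evaluation inside such a hull can fail.

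We will maintain a convex hull $S\subseteq\Omega$ and poll only inside it. We do not ask $S$ to approximate $\Omega$ in every direction. Instead we test it in one direction at a time, and show that a poor test result improves $S$ by a fixed amount.

\subsection{Measuring the quality of a region}

For a convex body $S$ and $x\in\operatorname{int}S$, let
\[
\phi_S(x):=\log\vol\big((S-x)^\circ\big),\qquad \|v\|_{x,S}:=\big(v^T\nabla^2\phi_S(x)v\big)^{1/2}.
\]
This is the universal barrier of Nesterov and Nemirovskii~\cite{NN}. It decreases when $S$ grows. It is self-concordant~\cite[Theorem 2]{LeeYue}, so that
\begin{equation}\label{eq:sc}
\|v\|_{x,S}\le\tfrac12\ \Longrightarrow\ x+v\in\operatorname{int}S\ \text{ and }\ \phi_S(x+v)\le\phi_S(x)+\nabla\phi_S(x)^Tv+\|v\|_{x,S}^2.
\end{equation}

Adding a point to $S$ cuts its polar by a halfspace. Cutting planes in the polar are classical~\cite{GLS}, and the next lemma uses the estimate for nearly central cuts from~\cite{BV}.

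\begin{lemma}\label{lem:enlarge}
Suppose that $\nabla\phi_S(x)^Tv+\frac1{10}\|v\|_{x,S}>2(n+1)$, and let $S'=\conv(S\cup\{x+v\})$. Then $\phi_{S'}(x)\le\phi_S(x)-\frac1{10}$.
\end{lemma}
\begin{proof}
Let $U$ be uniform on $(S-x)^\circ$, and let $X=U^Tv$ have mean $m$ and standard deviation $s$. For small $h$, the substitution $u\mapsto u/(1-u^Th)$ gives
\[
\vol\big((S-x-h)^\circ\big)=\int_{(S-x)^\circ}(1-u^Th)^{-(n+1)}\,du.
\]
Differentiating, we get $\nabla\phi_S(x)^Tv=(n+1)m$ and $\|v\|_{x,S}^2=(n+1)(n+2)s^2+(n+1)m^2$. In particular $\|v\|_{x,S}\le(n+1)(2s+|m|)$, so the hypothesis yields $m+|m|/10+s/5>2$. For either sign of $m$, this implies $m+s/4>1$.

Gr\"unbaum's inequality~\cite{Grunbaum} gives $\P(X\ge m)\ge1/e$. The density of $X$ is log-concave, and hence at most $1/s$~\cite[Lemma 5.5]{LV}. Thus $\P(X>1)\ge1/e-1/4>1/10$. Since $(S'-x)^\circ=(S-x)^\circ\cap\{u:u^Tv\le1\}$, the polar loses at least a tenth of its volume.
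\end{proof}

\section{Complexity of polling in a known region}\label{sec:wcc}

Algorithm~\ref{alg} decreases the potential $f(x)+\mu\phi_S(x)$, either by moving $x$ or by enlarging $S$. Moves follow a simplex gradient obtained from the poll, as in~\cite{Custodio}. For a fixed known set, barrier potentials for nonconvex problems are analyzed in~\cite{Dvurechensky}. We set
\[
\mu:=\frac{\epsilon}{4(n+1)},\qquad \tau:=\min\Big(\frac{\epsilon}{4\sqrt L},\frac{\sqrt\mu}{15}\Big).
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Set $x:=x_0$ and $S:=B(x_0,r)$.
\Loop
\State Let $M:=LI+2\mu\nabla^2\phi_S(x)$. Choose orthogonal eigenvectors $d_1,\dots,d_n$ of $M$ with $\|d_i\|_M=\tau/(2\sqrt n)$.
\State Evaluate $f$ at $x$ and at each $x+d_i$. Define $g$ by $g^Td_i=f(x+d_i)-f(x)$, and let $h:=g+\mu\nabla\phi_S(x)$.\label{line:poll}
\If{$\|h\|_{M^{-1}}>\tau$}
\State Set $x:=x-\frac{\tau}{2}M^{-1}h/\|h\|_{M^{-1}}$ (\emph{descent iteration}).
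\Else
\State Find $y\in\Omega\cap B(x,1)$ minimizing $g^Ty$ to within $\epsilon/8$.\label{line:lin}
\State If $g^T(x-y)\le3\epsilon/4$, return $x$.
\State Otherwise set $S:=\conv(S\cup\{y\})$ (\emph{enlarging iteration}).
\EndIf
\EndLoop
\end{algorithmic}
\caption{Polling inside a region of known feasibility.}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:iter}
Under Assumptions~\ref{ass:omega} and~\ref{ass:f}, no evaluation in line~\ref{line:poll} fails. The potential decreases by at least $\tau^2/4$ in a descent iteration, and by at least $\mu/10$ in an enlarging iteration. A returned point is $\epsilon$-critical.
\end{lemma}
\begin{proof}
By convexity, $S\subseteq\Omega$ at all times. If $\|d\|_M\le\tau$, then $\|d\|_{x,S}\le\tau/\sqrt{2\mu}<1/2$. By~\eqref{eq:sc}, all iterates and poll points therefore lie in $\operatorname{int}S$. The component of $g-\nabla f(x)$ along $d_i/\|d_i\|$ has size at most $L\|d_i\|/2\le\sqrt L\,\tau/(4\sqrt n)$. Hence
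\begin{equation}\label{eq:graderr}
\|g-\nabla f(x)\|\le\sqrt L\,\tau/4\le\epsilon/8.
\end{equation}
It follows that a returned point has $\pi(x)\le3\epsilon/4+\epsilon/8+\epsilon/8=\epsilon$.

A descent step $d$ satisfies $\|d\|_M=\tau/2$ and $\|d\|\le\tau/(2\sqrt L)$. By~\eqref{eq:sc} and~\eqref{eq:graderr}, it changes the potential by at most
\[
h^Td+\|g-\nabla f(x)\|\,\|d\|+\tfrac12\|d\|_M^2\le-\tfrac{\tau^2}2+\tfrac{\tau^2}8+\tfrac{\tau^2}8=-\tfrac{\tau^2}4.
\]
In an enlarging iteration, $v=y-x$ satisfies
\[
\mu\nabla\phi_S(x)^Tv=h^Tv-g^Tv>\tfrac{3\epsilon}4-\tau\big(\sqrt L+\sqrt{2\mu}\,\|v\|_{x,S}\big)\ge\tfrac\epsilon2-\tfrac\mu{10}\|v\|_{x,S}.
\]
Since $\epsilon/(2\mu)=2(n+1)$, Lemma~\ref{lem:enlarge} applies.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\bar\Delta:=\Delta+\frac\epsilon4\log(40n/r)$. Under Assumptions~\ref{ass:omega} and~\ref{ass:f}, Algorithm~\ref{alg} stops after at most $4\bar\Delta/\tau^2$ descent iterations and $80(n+1)\bar\Delta/\epsilon$ enlarging iterations.
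\end{lemma}
\begin{proof}
After $I$ descent and $J$ enlarging iterations, $S\subseteq B(x_0,1+J)$. Thus $(S-x)^\circ$ contains a ball of radius $1/(2+2J)$. Initially it is a ball of radius $1/r$. Lemma~\ref{lem:iter} then gives
\[
I\tau^2/4+J\mu/10\le\Delta+\mu n\log\big(2(1+J)/r\big).
\]
From $\log z\le z-1$ we have $n\log(1+J)\le J/20+n\log(20n)$. Therefore $I\tau^2/4+J\mu/20\le\bar\Delta$.
\end{proof}

\section{Constructing new feasible points from failures}\label{sec:construct}

It remains to implement line~\ref{line:lin}. The method of~\cite{LSV} is randomized, while the deterministic method of Protasov~\cite{Protasov} uses exact values of a convex function. We follow the outline of~\cite{LSV}, but replace random smoothing by a search over nested scales, in the spirit of lexicographic differentiation~\cite{NesterovLex}.

Let $K$ be closed and convex, with $B(0,\varrho)\subseteq K\subseteq B(0,2)$ and $\varrho\le1$. The function $\psi(y):=\varrho\inf\{s>0:y\in sK\}$ is convex and $1$-Lipschitz. For $s>0$, one membership test in $K$ decides whether $\psi(y)\le s$.

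\begin{lemma}\label{lem:subgrad}
Let $y\in B(0,2)$ and $\eta\in(0,\frac12]$. With $\bigO(n\log^2(1/\eta))$ membership tests, one can deterministically find $y'\in B(y,2\eta)$ and $a\in\R^n$ such that $\|a-a'\|_\infty\le4\eta$ for all $a'\in\partial\psi(y')$.
\end{lemma}
\begin{proof}
Set $y_0=y$ and $h_0=\eta$. At stage $i=1,\dots,n$, let $\chi(t)=\psi(y_{i-1}+te_i)$ and
\[
D(t,h):=\frac{\chi(t+h)-2\chi(t)+\chi(t-h)}h=\int\max\Big(1-\frac{|u-t|}h,0\Big)\,\chi''(du)\in[0,2].
\]
Start from $(t,h)=(0,h_{i-1})$. Split $[t-h/2,t+h/2]$ into eight equal intervals, with midpoints $t'$. The eight numbers $D(t',h/16)$ sum to at most $2D(t,h)$. Estimate each to within $\eta/4$, and move to the pair with the smallest estimate. This replaces $D$ by at most $D/4+\eta/2$. After $\lceil\log_4(6/\eta)\rceil$ repetitions we have $D(t,h)\le\eta$, $|t|\le h_{i-1}$ and $h\ge\eta^2h_{i-1}/576$.

Set $y_i=y_{i-1}+te_i$ and $h_i=\eta h/2$. Let $a_i$ estimate $(\chi(t+h)-\chi(t))/h$ to within $\eta$.

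Now take $y'=y_n$, so that $\|y'-y_i\|\le2h_i$ for all $i\ge0$. For $a'\in\partial\psi(y')$, the coordinate $a'_i$ lies between the backward and forward difference quotients at $y'$, taken with the final step $h$ of stage $i$. These are within $2\eta$ of the quotients at $y_i$, which differ from each other by at most $\eta$. Hence $|a_i-a_i'|\le4\eta$.

Stage $i$ needs $\bigO(\log(1/\eta))$ values of $\psi$, each to accuracy $\eta h/16$. They lie within $2h_{i-1}$ of $\psi(y_{i-1})$. That value is known to within $h_{i-1}$ from the previous stage, or from an initial bisection if $i=1$. Bisection therefore finds each value with $\bigO(\log(1/\eta))$ tests.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $g\ne0$ and $\zeta\in(0,\frac14]$. With $\bigO(n^2\log^3(n/(\varrho\zeta)))$ membership tests, one can deterministically find $y\in K$ with $g^Ty\le\min_{z\in K}g^Tz+6\zeta\|g\|$.
\end{lemma}
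\begin{proof}
Run the center-of-gravity method from $B(0,2)$. If the centroid $y$ lies in $K$, keep the halfspace $\{z:g^T(z-y)\le0\}$. Otherwise keep $\{z:a^T(z-y)\le0\}$, where $a$ is given by Lemma~\ref{lem:subgrad} with $\eta=\varrho\zeta/(25\sqrt n)$. In the second case $\psi(y)>\varrho$, so every $z\in(1-\zeta)K$ satisfies
\[
a^T(z-y)\le\psi(z)-\psi(y')+16\eta\sqrt n+2\eta\le-\varrho\zeta+20\eta\sqrt n<0.
\]
Let $y^*$ be a minimizer. The set $K'=(1-2\zeta)y^*+\zeta K$ lies in $(1-\zeta)K$, so cuts of the second kind preserve it. Its volume is at least $(\varrho\zeta/2)^n\vol B(0,2)$. By Gr\"unbaum's inequality, each cut removes at least a fraction $1/e$ of the remaining volume. Within $\bigO(n\log(2/(\varrho\zeta)))$ cuts, some $z\in K'$ is thus removed at a feasible centroid $y$. Then $g^Ty<g^Tz\le g^Ty^*+6\zeta\|g\|$. We return the best feasible centroid.
\end{proof}

\begin{theorem}\label{thm:upper}
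Let Assumptions~\ref{ass:omega} and~\ref{ass:f} hold, and let $\ell:=\log\big(\frac{2n}r(1+\frac{L+\Delta}\epsilon)\big)$. Algorithm~\ref{alg}, with line~\ref{line:lin} implemented by Lemma~\ref{lem:lin}, is deterministic and returns an $\epsilon$-critical point. It uses
\[
\bigO\big(nL\bar\Delta\,\epsilon^{-2}+n^3\ell^3\bar\Delta\,\epsilon^{-1}\big)
\]
evaluations, of which $\bigO(n^3\ell^3\bar\Delta\,\epsilon^{-1})$ fail.
\end{theorem}
\begin{proof}
Let $t=1/(1+\|x-x_0\|)$. By convexity, $\Omega\cap B(x,1)$ contains the ball of radius $\varrho=tr$ around $x+t(x_0-x)$. It lies in the ball of radius $2$ around that point, and a membership test costs at most one evaluation. If $g=0$ we take $y=x$. Otherwise we apply Lemma~\ref{lem:lin} with $\zeta=\min(\frac14,\epsilon/(48\|g\|))$.

With $J$ the number of enlarging iterations, $\|x-x_0\|\le1+J$. Considering a steepest descent step of length $r$ from $x_0$ shows that $\|\nabla f(x_0)\|\le\Delta/r+L/2$. So $\|g\|\le\Delta/r+L(2+J)+\epsilon$, and each call costs $\bigO(n^2\ell^3)$ evaluations. Each poll costs $n+1$ evaluations and never fails. Lemma~\ref{lem:count} and $\tau^{-2}=\bigO(L\epsilon^{-2}+n\epsilon^{-1})$ complete the proof.
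\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\Delta,\epsilon>0$ and integers $n,T\ge2$ satisfy
\[
\Delta/\epsilon\ge C\log n,\qquad T\ge n\Delta/\epsilon,\qquad n\ge C\log^2T.
\]
Consider the instances satisfying Assumptions~\ref{ass:omega} and~\ref{ass:f} with $r=1/n$ and $L=n^{10}\Delta$.
\begin{enumerate}[label=(\alph*)]
\item If a deterministic algorithm solves every instance within $T$ evaluations and $F$ failures, then
\[
F\ge\frac{c\,n^3\Delta}{\epsilon\log^5T}.
\]
\item If a randomized algorithm does so with probability at least $1/2$ on every instance, then $F\ge c\,n^2\Delta/(\epsilon\log^4T)$.
\end{enumerate}
Both bounds hold even if evaluations inside $\Omega$ also return $\nabla f$.
\end{theorem}

The proof uses a resisting oracle that works in \emph{rounds}, grouped into \emph{phases} of $m$ rounds. The objective has a narrow valley, of which each round reveals one more piece. To follow that piece, the algorithm must satisfy a fresh system of linear inequalities. This costs about $n^2$ failures, while a whole phase lowers $f$ by only $\bigO(\epsilon\log n)$. Throughout, $C$ is large enough for the numerical inequalities below to hold. In particular, $n$ and $T$ are large.

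\subsection{The objective}

Hidden valleys are a standard device in lower bounds for local minimization~\cite{Vavasis}. Ours must run close to a sequence of faces of the feasible set.

Let $q=\lceil32\log T\rceil$. Take $m=\lfloor n/(4q)\rfloor$ for part (a), and $m=1$ for part (b). Write
\[
x=(t,y,p),\qquad y=(w_0,u_1,w_1,\dots,u_m,w_m),
\]
where $t,u_k\in\R$, $w_k\in\R^q$ and $p\in\R^d$, with $d=n-(m+1)(q+1)\ge n/2$. Define
\[
Q:=\Big\{y:\ \|w_0\|\le1,\quad \|w_k\|\le u_k\ (1\le k\le m),\quad \textstyle\sum_ku_k\le1\Big\}.
\]
Its diameter is at most $4$. Let $V_0\in Q$ have all $u_k=1/(2m)$ and all $w_k=0$.

There are $\lfloor\Delta/(60\epsilon\log n)\rfloor$ phases, and we write $R\le T$ for the total number of rounds. Each phase will receive a unit vector $e\in\R^q$. Each round $j$ will receive unit vectors $c_j\in\R^q$ and $p_j\in\R^d$, and we set $p_0=0$. If $j$ is the $i$-th round of its phase, its \emph{site} $V_j\in Q$ has $w_0=e$, $(u_i,w_i)=(1,c_j)$, and all other entries zero.

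Let $t_0=5$. Let $t_j-t_{j-1}$ equal $1+4\log n$ for the first round of a phase, and $1/m$ for the others. Then $H:=t_R+1\le\Delta/(6\epsilon)$. Let $v(t)$ equal $V_0$ for $t\le t_0$, move linearly from $V_{j-1}$ to $V_j$ on $[t_{j-1},t_{j-1}+\frac1{2m}]$, and stay constant at all other times. The valley follows the curve $Y$ defined by
\[
Y'(t)=v(t)-Y(t),\qquad Y(0)=V_0.
\]
Each $Y(t)$ is a convex combination of $V_0,\dots,V_R$, with weights that depend only on $t$.

Let $Y_j$ be the curve obtained by replacing all sites after $V_j$ by $V_j$, and let $\lambda_j(t)$ be the total weight of $V_j$ in $Y_j(t)$. Then $Y_R=Y$, and
\begin{equation}\label{eq:frozen}
Y(t)=Y_j(t)\ \text{ for }t\le t_j,\qquad Y_j(t)-Y_{j-1}(t)=\lambda_j(t)(V_j-V_{j-1}).
\end{equation}
For $t\ge t_j$, the differential equation gives
\begin{equation}\label{eq:weights}
\lambda_j(t)\ge1-\exp(-\tfrac1{2m})\ge\tfrac1{4m},
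\end{equation}
and shows that the sites preceding the phase of $j$ have total weight at most $n^{-4}$ in $Y_j(t)$.

Let $\rho=n^{-3}$ and $\omega(\xi)=1-\max(1-\xi,0)^2$. We define
\begin{equation}\label{eq:f}
f(x):=6\epsilon\Big(-t+\frac{15}\rho(1+t)\,\omega(\xi)\Big),\qquad \xi:=\frac{\|y-Y(t)\|^2}{\rho^2},
\end{equation}
together with $x_0:=(1,V_0,0)$ and
\[
\Omega_0:=\{(t,y,p):\ y\in Q,\ \|p\|\le1,\ \|y-V_0\|\le t\le H\}.
\]
Note that $B(x_0,1/n)\subseteq\Omega_0$.

\begin{lemma}\label{lem:valley}
The function $f$ satisfies Assumption~\ref{ass:f} on $\Omega_0$ with $L=n^{10}\Delta$. Suppose that $\Omega$ is cut out of $\Omega_0$ by linear inequalities in $(y,p)$ that hold at $(V_j,p_j)$ for all $j=0,\dots,R$. Then $\pi(x)>\epsilon$ for every $x\in\Omega$ with $t\le t_R$ or $\xi\ge1$.
\end{lemma}
\begin{proof}
We have $f(x_0)<0$, and $f\ge-6\epsilon H\ge-\Delta$ on $\Omega_0$. Moreover $\|Y'\|\le4$, and $Y'$ is $(8m+4)$-Lipschitz. The gradient of $z\mapsto\omega(\|z\|^2/\rho^2)$ has norm $\bigO(\rho^{-1})$ and Lipschitz constant $\bigO(\rho^{-2})$. So $\nabla f$ has Lipschitz constant $\bigO(\epsilon H\rho^{-3})=\bigO(n^9\Delta)$ on $\Omega_0$, which is at most $L$.

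Every $\bar y\in\conv\{V_j\}$ has a lift $\bar p$ with $(\bar y,\bar p)\in\conv\{(V_j,p_j)\}$. We use such lifts to define a target point $\bar x\in\Omega$, and differentiate along $\bar x-x$.

Suppose first that $\xi\le2/3$, so that $t\le t_R$. Take $\bar x=(t+1,v(t),\bar p)$. It is feasible because $v(t)=V_0$ for $t\le5$ and $Q$ has diameter at most $4$. The derivative of $y-Y(t)$ is $-(y-Y(t))$, so that of $\xi$ is $-2\xi$. The derivative of $f/(6\epsilon)$ is therefore
\[
-1+\tfrac{15}\rho\big(\omega(\xi)-2(1+t)\xi\omega'(\xi)\big)\le-1+\tfrac{15}\rho\,\xi(3\xi-2)\le-1.
\]

Suppose next that $\xi>2/3$, and let $\beta=\rho/5$. Then $\|y-Y(t)\|\ge4\beta$. Take $\bar x=(t-\beta,Y(t),\bar p)$. For $t>5$ it is feasible by the diameter bound. For $t\le5$ it is feasible because $Y(t)=V_0$ and $t\ge\|y-V_0\|\ge4\beta$. The derivative of $y-Y(t)$ is $-(y-Y(t))+\beta Y'(t)$, so that of $\xi$ is nonpositive. Since $\omega(\xi)\ge8/9$, the derivative of $f/(6\epsilon)$ is at most $\beta-3\omega(\xi)\le-1$.

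In both cases $\|\bar x-x\|\le5$. Hence $\pi(x)\ge6\epsilon/5$.
\end{proof}

\subsection{The constraints}

Let $\kappa=4\sqrt{\log T}$, so that $4\le\kappa\le n$. Suppose that $j$ is the $i$-th round of a phase with vector $e$. Define the affine functions
\begin{align*}
z_j(x)&:=p-\sum_{k=1}^{i-1}u_k\,p_{j-i+k},\\
b_j(y)&:=6n(1-e^Tw_0)+4n\sum_{k=1}^{i}\big(u_k-c_{j-i+k}^Tw_k\big)+n\sum_{k=i+1}^mu_k-\kappa u_i.
\end{align*}
The constraints of round $j$ will have the form
\[
G_j(a,x):=a^Tz_j(x)+b_j(y)\ge0,\qquad\text{with }\|a\|\le n.
\]
They involve neither $t$ nor $p_j$.

\begin{lemma}\label{lem:cons}
Let $y\in Q$, $\|p\|\le1$ and $\|a\|\le n$.
\begin{enumerate}[label=(\alph*)]
\item If $e^Tw_0\le1/2$, then $G_j(a,x)\ge0$.
\item If $a^Tp_j\ge\kappa$, then $G_j(a,\cdot)\ge0$ at $(V_l,p_l)$ for every round $l$ in the phase of $j$.
\item If $i\ge2$, $c_j^Tw_i\le u_i/2$ and $a^Tp_{j-1}\le\kappa$, then $G_j(a,x)\ge G_{j-1}(a,x)$.
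\item If $t\ge t_j$ and $\|y-Y_j(t)\|<9\rho$, then $b_j(y)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $b_j(y)\ge3n-\kappa\ge2n$, while $\|z_j(x)\|\le2$.

In (b), the pair $(z_j,b_j)$ equals $(0,0)$ for $l<j$, $(p_j,-\kappa)$ for $l=j$, and $(p_l,n)$ for $l>j$.

For (c), we compute
\[
G_j-G_{j-1}=4n(u_i-c_j^Tw_i)-(n+\kappa)u_i+(\kappa-a^Tp_{j-1})u_{i-1}\ge0.
\]

For (d), note that $b_j\le20n$ on $Q$ and that $b_j$ is $9n^{3/2}$-Lipschitz. We combine the values found in (b) with~\eqref{eq:weights} and the bound on the weight of earlier phases. This gives
\[
b_j(y)\le-\frac\kappa{4m}+20n^{-3}+81n^{-3/2}<0,
\]
because $\kappa/(4m)\ge1/n$.
\end{proof}

\subsection{The resisting oracle}

Let $\sigma^2=400\log T/d\le1$ and $N=T^7$. On $\R^d$, let $\gamma_\theta=\mathcal N(\theta,I)$ and $\nu=\mathcal N(0,(1+\sigma^2)I)$.

A query is \emph{accepted} if the oracle declares it feasible. Later constraints must not exclude accepted points. To ensure this, the oracle maintains a set $\calV$ of normals $a$ that it may still use. Round $j$, the $i$-th of its phase, is opened in three steps.

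\begin{enumerate}
\item If $i=1$, draw $e$ uniformly from the unit sphere and set $\calV:=B(0,n)$. Otherwise replace $\calV$ by $\{a\in\calV:a^Tp_{j-1}\le\kappa\}$.
\item Draw $c_j$ uniformly from the unit sphere.
\item Draw $\theta\sim\mathcal N(0,\sigma^2I)$, and then $a_1,\dots,a_N$ independently from $\gamma_\theta$. Set $p_j=\theta/\|\theta\|$. \emph{Keep} the constraint $G_j(a_l,\cdot)\ge0$ for each $a_l\in\calV$.
\end{enumerate}

The final set $\Omega$ is $\Omega_0$ intersected with all kept constraints. By Lemma~\ref{lem:cons}(a), it contains $B(x_0,1/n)$. Thus every outcome of the draws gives an instance of the class in Theorem~\ref{thm:lower}.

For a query $x$ in round $j$, let $\calB:=\{a\in\calV:G_j(a,x)<0\}$. The oracle uses the first of the following rules that applies.

\begin{enumerate}[label=(R\arabic*)]
\item If $x\notin\Omega_0$, or $x$ violates a constraint kept in an earlier round, report a failure.
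\item If some $a_l$ lies in $\calB$, report a failure.
\item If $\nu(\calB)\le T^{-2}$, accept $x$ and remove $\calB$ from $\calV$. Return the value and gradient of~\eqref{eq:f}, computed with $Y_j$ if $t\le t_j$, and with $\omega\equiv1$ if $t>t_j$.
\item Otherwise the round \emph{ends}, and $x$ is passed unanswered to the next round.
\end{enumerate}

The interaction stops when round $R$ ends, when the algorithm halts, or after $T$ answers. Any remaining rounds are then opened without queries.

We call the draws of round $j$ \emph{regular} if the following conditions hold, where $(t,y,p)$ ranges over all points accepted before the round:
\begin{enumerate}[label=(\roman*)]
\item if $i=1$, then $e^Tw_0\le1/2$, and $e^Te'\le1/2$ for the vector $e'$ of each earlier phase;
\item $c_j^Tw_i\le u_i/2$;
\item $\|y-Y_j(t)\|\ge\lambda_j(t)/2$;
\item $a_l^Tp_j\ge\kappa$ for $l=1,\dots,N$.
\end{enumerate}

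\begin{lemma}\label{lem:regular}
Given the past, the draws of a round are regular with probability at least $1-5T^{-3}$.
\end{lemma}
\begin{proof}
For fixed $z$, the cap $\{c:c^Tz>\|z\|/2\}$ has measure at most $\exp(-q/8)\le T^{-4}$~\cite[Lemma 2.2]{Ball}. Each inequality in (i) and (ii) excludes at most one such cap. The $w_i$-component of $Y_j(t)$ is a fixed vector plus $\lambda_j(t)c_j$. So a violation of (iii) forces $\|c_j-z\|<1/2$ for some fixed $z$, which again places $c_j$ in such a cap. There are at most $4T$ inequalities in (i)--(iii).

For (iv), the chi-squared tail bound gives $\|\theta\|\ge10\sqrt{\log T}$, except with probability $\exp(-d/4)\le T^{-4}$. The numbers $(a_l-\theta)^Tp_j$ are standard normal. They all exceed $-5\sqrt{\log T}$, except with probability $NT^{-12}\le T^{-4}$.
\end{proof}

\begin{lemma}\label{lem:consistent}
If all rounds are regular, then every answer is correct for the final instance $(f,\Omega)$, and no accepted point is $\epsilon$-critical.
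\end{lemma}
\begin{proof}
We claim that, throughout round $j$, we have $G_j(a,x)\ge0$ for all $a\in\calV$ and all points $x$ accepted so far. At the start of a phase this follows from (i) and Lemma~\ref{lem:cons}(a). It passes from one round of a phase to the next by (ii) and Lemma~\ref{lem:cons}(c). Rule (R3) preserves it, which proves the claim.

Rule (R3) never removes a sampled normal from $\calV$. So an accepted point satisfies the constraints kept in its own round and in all later rounds. By (R1) it satisfies the earlier ones too, and hence lies in $\Omega$. A reported failure lies outside $\Omega_0$ or violates a kept constraint. All feasibility answers are therefore correct.

Next we bound the measure of $\calV$. Markov's inequality gives $\nu(B(0,n))\ge1-2/n$. Opening a later round of the phase removes measure at most $\exp(-\kappa^2/4)\le T^{-2}$. Each acceptance also removes at most $T^{-2}$. Thus $\nu(\calV)\ge3/4$ at all times. If $b_j(y)<0$, then $\calB$ contains $\calV\cap\{a:a^Tz_j(x)\le0\}$, so $\nu(\calB)\ge1/4$ and (R3) does not apply. By Lemma~\ref{lem:cons}(d), a point accepted in round $j$ with $t\ge t_j$ therefore satisfies
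\begin{equation}\label{eq:gate}
\|y-Y_j(t)\|\ge9\rho.
\end{equation}

Now consider the value returned for a point accepted in round $j$. If $t\le t_j$, it is correct by~\eqref{eq:frozen}. If $t>t_j$, we must show that $\|y-Y(t)\|\ge\rho$. Let $l\ge j$ be the largest index with $t_l<t$. Then $\|y-Y_l(t)\|\ge9\rho$. This is~\eqref{eq:gate} when $l=j$, and follows from (iii) and~\eqref{eq:weights} when $l>j$. If $l=R$, we are done. Otherwise $Y(t)=Y_{l+1}(t)$, and there are two cases. If $\lambda_{l+1}(t)\ge2\rho$, condition (iii) for round $l+1$ gives the bound. If not, \eqref{eq:frozen} gives $\|Y_{l+1}(t)-Y_l(t)\|\le8\rho$, and the bound follows again. The returned gradients are correct as well, since $\omega'(\xi)=0$ for $\xi\ge1$.

In particular, each accepted point has $t\le t_R$ or $\xi\ge1$. By (i), (iv) and Lemma~\ref{lem:cons}(a,b), all kept constraints hold at every $(V_l,p_l)$. Lemma~\ref{lem:valley} gives the last assertion.
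\end{proof}

\subsection{The cost of a round}

Let $F_0=\lfloor c_0n^2/\log^3T\rfloor$, where $c_0>0$ is a small absolute constant. A round is \emph{short} if it ends by (R4) after fewer than $F_0$ failures of type (R2).

We combine two known ideas. Revealing the first violated constraint keeps the information in product form, as in~\cite{RV}. The Fisher information of such a record is then bounded by its length, as in distributed estimation~\cite{Barnes}.

\begin{lemma}\label{lem:round}
Fix a deterministic algorithm, the past, and the vectors $e$ and $c_j$. Then round $j$ is short with probability at most $1/10$.
\end{lemma}
\begin{proof}
Follow the round until it ends, the interaction stops, or (R2) has been used $F_0$ times. For each use of (R2), record the position of the query and the least $l$ with $a_l\in\calB$. This record $\Pi$ determines all queries, answers and sets $\calB$ up to that point. It has at most $(1+TN)^{F_0}\le\exp(E)$ possible values, where $E:=9F_0\log T$.

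\emph{Step 1: the record depends weakly on $\theta$.} Each outcome imposes separate conditions on the individual $a_l$. So the event $\{\Pi=\varpi\}$ is a product $A_1\times\dots\times A_N$, and its probability given $\theta$ is $P_\theta(\varpi)=\prod_l\gamma_\theta(A_l)$. We discard records of probability zero. Let $Z_l=a_l-\theta$ and $\bar Z_l(\varpi)=\E_\theta[Z_l\mid\Pi=\varpi]$. Then
\[
\nabla_\theta P_\theta(\varpi)=P_\theta(\varpi)\sum_l\bar Z_l(\varpi).
\]
Given $\theta$ and $\Pi$, the $Z_l$ are independent. Hence, for $l\ne l'$,
\[
\E_\theta\big[\bar Z_l(\Pi)^T\bar Z_{l'}(\Pi)\big]=\E_\theta\big[Z_l^TZ_{l'}\big]=0.
\]
For a fixed record, Jensen's inequality gives
\[
\exp(\|\bar Z_l\|^2)\le\E_\theta\big[\exp(\bar Z_l^TZ_l)\mid a_l\in A_l\big]\le\exp(\|\bar Z_l\|^2/2)/\gamma_\theta(A_l),
\]
so $\|\bar Z_l\|^2\le2\log(1/\gamma_\theta(A_l))$. Summing over $l$, and bounding entropy by the logarithm of the number of records, we obtain
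\[
\E_\theta\Big\|\sum_l\bar Z_l(\Pi)\Big\|^2\le2\,\E_\theta\log\frac1{P_\theta(\Pi)}\le2E.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fisher}
\sum_\varpi\|\nabla_\theta P_\theta(\varpi)\|\le\sqrt{2E}\qquad\text{for every }\theta.
\end{equation}

\emph{Step 2: the final set $\calB$ is unlikely to be very small for the true $\theta$.} Let $\varpi$ be the record of a short round, and let $\calB_\varpi$ be the set $\calB$ at its last query. Then $\E[\gamma_\theta(\calB_\varpi)]=\nu(\calB_\varpi)>T^{-2}$. So the set
\[
\Theta_\varpi:=\{\theta:\gamma_\theta(\calB_\varpi)\ge T^{-2}/2\}
\]
has probability at least $T^{-2}/2$ under $\mathcal N(0,\sigma^2I)$. Let $h_\varpi(\theta)=\operatorname{dist}(\theta,\Theta_\varpi)$, and let $h_\varpi=0$ for all other records. Gaussian concentration gives $\P(h_\varpi=0)\le\exp(-(\E h_\varpi)^2/(2\sigma^2))$. Therefore $\E h_\varpi\le\sigma\sqrt{6\log T}$.

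For Lipschitz functions $h$ and $P$, the Gaussian covariance identity~\cite{Bobkov} states that
\[
\operatorname{Cov}\big(h(\theta),P(\theta)\big)=\sigma^2\int_0^1\E\Big[\nabla h\big(s\theta+\sqrt{1-s^2}\,\theta'\big)^T\nabla P(\theta)\Big]ds,
\]
where $\theta'$ is an independent copy of $\theta$. Each $h_\varpi$ is $1$-Lipschitz, so~\eqref{eq:fisher} yields
\[
\E\,h_\Pi(\theta)=\sum_\varpi\E\big[h_\varpi(\theta)P_\theta(\varpi)\big]\le\sigma\sqrt{6\log T}+\sigma^2\sqrt{2E}.
\]
As $\sigma^2\le800\log T/n$, this is at most $70\log T/\sqrt n+800\sqrt{18c_0}$. For small $c_0$ and large $C$, it is at most $1/25$. Thus $\P(h_\Pi(\theta)\ge1)\le1/25$.

\emph{Step 3: a set that is not very small contains a sample.} Let $\varpi$ be short, and suppose that $h_\varpi(\theta)<1$. Choose $\tilde\theta\in\Theta_\varpi$ with $\|\tilde\theta-\theta\|<1$. Applying the Cauchy--Schwarz inequality to the likelihood ratio gives
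\[
\gamma_{\tilde\theta}(\calB_\varpi)^2\le\gamma_\theta(\calB_\varpi)\exp(\|\tilde\theta-\theta\|^2),
\]
so $\gamma_\theta(\calB_\varpi)\ge T^{-4}/11$. The record $\varpi$ requires all $N$ samples to avoid $\calB_\varpi$. Hence $P_\theta(\varpi)\le\exp(-T^3/11)$. Since $E\le n^2\le T^2$, these records have total probability at most $\exp(T^2-T^3/11)\le1/25$. Adding the bound from Step 2 proves the lemma.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) By Lemmas~\ref{lem:regular} and~\ref{lem:round}, we can fix the draws one round at a time so that every round is regular and none is short. By Lemma~\ref{lem:consistent}, the interaction is the beginning of the algorithm's run on $(f,\Omega)$, and no answered query is $\epsilon$-critical. The algorithm solves this instance within $T$ evaluations, so all $R$ rounds must end first. Hence $F\ge RF_0$. Up to absolute constants,
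\[
RF_0\ \gtrsim\ \frac n{\log T}\cdot\frac\Delta{\epsilon\log n}\cdot\frac{n^2}{\log^3T}\ \ge\ \frac{n^3\Delta}{\epsilon\log^5T}.
\]

(b) When $m=1$, every round opens with $\calV=B(0,n)$. The instance is then a function of the draws alone, so its distribution does not depend on the algorithm. Fix the algorithm's random seed. Some round is irregular with probability at most $5RT^{-3}\le1/10$. The expected number of short rounds is at most $R/10$, so at least $R/2$ rounds are short with probability at most $1/5$. Outside these two events, solving the instance within $T$ evaluations takes at least $RF_0/2$ failures. Their total probability is below $1/2$. Averaging over the seed gives $F\ge RF_0/2\gtrsim n^2\Delta/(\epsilon\log^4T)$.
\end{proof}

\begin{corollary}
There are absolute constants $c',C'>0$ such that the following holds for large $n$. Let $r=1/n$, $L=n^{10}\Delta$ and $C'\log n\le\Delta/\epsilon\le\exp(c'\sqrt n)$. Among deterministic algorithms that solve every instance within $(n\Delta/\epsilon)^{12}$ evaluations, the smallest worst-case number of failures is $n^3\Delta/\epsilon$, up to a power of $\log(n\Delta/\epsilon)$.
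\end{corollary}
\begin{proof}
Here $\bar\Delta=\bigO(\Delta)$ and $\ell=\bigO(\log(n\Delta/\epsilon))$. By Theorem~\ref{thm:upper}, Algorithm~\ref{alg} respects the budget and has $\bigO(n^3\ell^3\Delta/\epsilon)$ failures. Theorem~\ref{thm:lower}(a), with $T=\lceil(n\Delta/\epsilon)^{12}\rceil$, gives the lower bound.
\end{proof}

The exponent $12$ can be replaced by any larger constant, at the cost of changing $c'$.

\section{Conclusion}

Under hidden convex constraints, a deterministic method needs $n^3\epsilon^{-1}$ failed evaluations in the worst case, up to logarithmic factors, and this many suffice. All other evaluations can be made either during the search for new feasible points or inside a convex hull of points already known to be feasible. For small $\epsilon$, the total cost then has the same leading term $n\epsilon^{-2}$ as probabilistic direct search without constraints.

Three questions remain open. First, for randomized algorithms the dependence on the dimension lies between $n^2$ and $n^3$. Our cubic bound does not extend to them, because the kept constraints depend on the algorithm's earlier queries. Second, our hard instances have $L/\Delta$ polynomial in $n$. This affects only the logarithms in the upper bound on failures, but we do not know the optimal power of $n$ when $L/\Delta$ is bounded. Third, Algorithm~\ref{alg} relies on exact moments of convex bodies and on very closely spaced membership tests, and we have not implemented it. A practical method with a comparable guarantee would be valuable.

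\end{document}
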